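\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\usepackage[textheight=630pt,textwidth=468pt,centering]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\nA}{\mathcal{A}}
\newcommand{\nB}{\mathcal{B}}
\newcommand{\nG}{\mathcal{G}}
\newcommand{\nH}{\mathcal{H}}
\newcommand{\nM}{\mathcal{M}}
\newcommand{\nN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\Var}{Var}

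\begin{document}

\title{Sharp error bounds for low-rank matrix recovery from random tight frames}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nuclear norm minimization recovers all $n\times n$ matrices of approximate rank $r$ from $m\geq C_1nr$ rank one measurements given by a random tight frame. The known error bound has a constant $D_1$ in front of the approximation error and a constant $D_2$ in front of the noise level, and all three constants are unspecified. We prove this bound with explicit $D_1$ and $D_2$ at every admissible sampling rate and show that it is sharp for $1\ll r\ll n$. For positive semidefinite matrices of known trace, it equals the worst case error asymptotically. Without this prior information, $D_1$ is optimal and $D_2$ is optimal up to a factor of two. The constants become infinite exactly where uniform recovery breaks down, so the best $C_1$ is determined as well.
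\end{abstract}

\maketitle

\section{Introduction}

A matrix of low rank can be computed by convex optimization from far fewer random linear measurements than it has entries \cite{RFP}. In phase retrieval and quantum state tomography, the measurement matrices have rank one. For independent Gaussian measurement vectors, recovery guarantees of optimal order were obtained in \cite{KRT,KKRT}. Rauhut and Terstiege \cite{RT} carried them over to random tight frames, which describe actual quantum measurements. Their theorem leaves open how large the frame has to be and how accurate the reconstruction from a frame of given size is. Here we answer both questions when the rank is large, but small compared to the dimension. We begin with the setting.

Let $\FF$ be $\RR$ or $\CC$, put $\beta=\dim_\RR\FF$, and let $\nH_n$ be the space of self-adjoint $n\times n$ matrices over $\FF$ with inner product $\ip XZ=\tr(XZ)$. Vectors $a_1,\dots,a_m\in\FF^n$ define the measurement map
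\[
\nA:\nH_n\to\RR^m,\qquad \nA(Z)_j=a_j^*Za_j.
\]
(Matrices and vectors are taken over the same field, because real vectors do not see the imaginary part of a Hermitian matrix.) Given $b=\nA(X)+w$ with $\norm w_{\ell_q}\leq\eta$, one estimates $X$ by a solution of
\begin{equation}\label{eq:min}
\min_{Z\in\nH_n}\norm Z_1\quad\text{subject to}\quad\norm{\nA(Z)-b}_{\ell_q}\leq\eta .
\end{equation}
We write $\norm\cdot_1,\norm\cdot_2,\norm\cdot_\infty$ for the nuclear, Frobenius and operator norm, $X_r$ for a best rank $r$ approximation of $X$, and $X_{r,c}=X-X_r$.

\begin{definition}
For $m\geq n$, we call $a_1,\dots,a_m$ a \emph{normalized random tight frame} if the matrix with rows $a_j^*/\sqrt m$ is uniformly distributed among the $m\times n$ matrices over $\FF$ with orthonormal columns.
\end{definition}

Our constants come from one explicit function. For $0<x<1$ let
\[
f(x)=-x-\log(1-x),\qquad \psi(x)=\frac{(1-x)f(x)}{x^2}=\frac12-\sum_{j\geq1}\frac{x^j}{(j+1)(j+2)} .
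\]
The function $\psi$ decreases from $1/2$ to $0$. Given $\zeta\in(0,1)$, define $p\in(\zeta,1)$, $\alpha$ and $\gamma$ by
\begin{equation}\label{eq:gamma}
\psi(p)=\frac{\psi(\zeta)}2,\qquad \alpha=\frac{f(p)}{f(\zeta)},\qquad
\gamma=\sqrt{\frac{\alpha(1-\zeta)}2}-\sqrt{1-p}-1 .
\end{equation}
By Lemma~\ref{lem:par} below, this defines a function $\gamma(\alpha)$ on $[\alpha_*,\infty)$ which vanishes at $\alpha_*$ and is positive elsewhere. Here $\alpha_*=(1+y_*)^3/y_*^2=7.014\ldots$, where $y_*=2.828\ldots$ is the only solution $y>1$ of
\begin{equation}\label{eq:ystar}
\frac{(1+y)^3}{y^2}\log\frac{1+y}2=y-\frac1y+2\log y .
\end{equation}
For example, $\zeta=0.3$ gives $\alpha\approx18.1$ and $\gamma\approx1.13$. Our main result consists of the following error bound and its converse.

\begin{theorem}\label{th:main}
Let $\alpha>\alpha_*$ and $\varepsilon>0$. There are $C,c,K>0$, depending only on $\alpha$ and $\varepsilon$, with the following property. Let $1\leq r\leq n$ and let $\nA$ be given by a normalized random tight frame with
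\[
m\geq\alpha\beta nr+Cn .
\]
Then, with probability at least $1-e^{-cm}$, for all $X\in\nH_n$, all $2\leq q\leq\infty$ and all $w$ with $\norm w_{\ell_q}\leq\eta$, every solution $X^\sharp$ of \eqref{eq:min} satisfies
\begin{equation}\label{eq:err}
\norm{X-X^\sharp}_2\leq(1+\varepsilon)\Big(\frac{D_1}{\sqrt r}\norm{X_{r,c}}_1+D_2\frac\eta{m^{1/q}}\Big),\qquad
D_1=\frac2{\gamma(\alpha)},\quad D_2=\frac{\sqrt{\alpha\beta}}{\gamma(\alpha)} .
\end{equation}
For $1\leq q<2$ the same holds with $KD_2$ in place of $D_2$. The bounds are valid, more generally, for every feasible $X^\sharp$ with $\norm{X^\sharp}_1\leq\norm X_1$.
\end{theorem}

For the converse let $q=2$ and $\eta=\nu\sqrt m$. Denote by $E(\sigma,\nu)$ the supremum of $\norm{X-X^\sharp}_2$ over all $X$ with $\norm{X_{r,c}}_1\leq\sigma\sqrt r$, all $w$ with $\norm w_{\ell_2}\leq\eta$ and all solutions $X^\sharp$ of \eqref{eq:min}. Let $E_+(\sigma,\nu)$ be the same quantity in the setting of tomography, where $X\succeq0$ and the constraints $Z\succeq0$, $\tr Z=\tr X$ are added to \eqref{eq:min}.

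\begin{theorem}\label{th:opt}
Suppose that $r\to\infty$, $r/n\to0$ and $m/(\beta nr)\to\alpha\in(0,\infty)$.
\begin{enumerate}
\item[(a)] If $\alpha>\alpha_*$, then for fixed $\sigma,\nu>0$, with errors that tend to zero in probability,
\[
E_+(\sigma,\nu)=D_1\sigma+D_2\nu+o(1),\qquad
D_1\sigma+\tfrac12D_2\nu-o(1)\leq E(\sigma,\nu)\leq D_1\sigma+D_2\nu+o(1).
\]
\item[(b)] If $\alpha<\alpha_*$, then with probability tending to one, some $X$ of rank at most $r$ is not a solution of \eqref{eq:min} for $b=\nA(X)$ and $\eta=0$.
\end{enumerate}
\end{theorem}

Fixing $\alpha$ and $\varepsilon$ in Theorem~\ref{th:main} gives back the theorem of \cite{RT}. Later work on rank one measurements treats unknown noise levels \cite{KKM}, heavy tailed vectors \cite{HL} and condition numbers for positive semidefinite matrices \cite{SX}. We know of no earlier uniform guarantee for \eqref{eq:min} with rank one measurements whose constants are matched by lower bounds at a given sampling rate. Explicit sufficient rates for dense Gaussian measurement matrices are derived from Gordon's inequality in \cite{OH,KKRT}. The phase transition discussed in \cite{ASH} concerns one fixed matrix.

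As in \cite{RT}, we pass from Gaussian vectors to tight frames by means of a null space property. We need a version of it that loses no constants. Put $\Delta(H)=\norm{H_r}_1-\norm{H_{r,c}}_1$.

\begin{definition}
The map $\nA$ has the \emph{null space property of order $r$ with margin $\gamma>0$ and constant $\tau$} with respect to $\ell_q$ if
\[
\gamma\norm H_2+\Delta(H)/\sqrt r\leq\tau\norm{\nA(H)}_{\ell_q}\qquad\text{for all }H\in\nH_n .
\]
\end{definition}

Mirsky's inequality $\norm{X+H}_1\geq\sum_j|\sigma_j(X)-\sigma_j(H)|$ for singular values gives
\begin{equation}\label{eq:mirsky}
\Delta(H)\geq\norm X_1-\norm{X+H}_1-2\norm{X_{r,c}}_1 .
\end{equation}
Under the null space property, every feasible $X^\sharp$ with $\norm{X^\sharp}_1\leq\norm X_1$ therefore satisfies
\begin{equation}\label{eq:rec}
\norm{X-X^\sharp}_2\leq\frac2\gamma\Big(\frac{\norm{X_{r,c}}_1}{\sqrt r}+\tau\eta\Big).
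\end{equation}

Let $g_1,\dots,g_m\in\FF^n$ be independent standard Gaussian vectors, $\EE g_ig_i^*=\id$, and let $\Gamma$ be the matrix with rows $g_i^*$. The matrices $B_i=\sqrt{\beta/2}\,(g_ig_i^*-\id)$ have the same mean and covariance as a standard Gaussian element $G$ of the Euclidean space $\nH_n$. With independent copies $G_i$ of $G$, set
\[
\nA'(H)_i=g_i^*Hg_i,\qquad\nB(H)_i=\ip{B_i}H,\qquad\nG(H)_i=\ip{G_i}H,\qquad N=\beta nr,\qquad t=\sqrt{2\beta n}.
\]
Thus $t\sqrt r=\sqrt{2N}$, and the spectral distribution of $G/t$ tends to the semicircle law on $[-1,1]$. For vectors, $|\cdot|$ is the Euclidean norm, $\one=(1,\dots,1)$, and for $K\geq1$
\[
|v|_K=\max\{\ip\lambda v:|\lambda|\leq1,\ \norm\lambda_{\ell_\infty}\leq K/\sqrt m\}\leq\min\{|v|,K\norm v_{\ell_1}/\sqrt m\}.
\]

\begin{proposition}\label{prop:nsp}
Let $\alpha>\alpha_*$ and $0<\varepsilon<\gamma(\alpha)$. There are $K,r_0,c>0$ such that for $r_0\leq r\leq n$ and $m=\lfloor\alpha N\rfloor$, with probability at least $1-e^{-cm}$,
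\[
(\gamma(\alpha)-\varepsilon)\norm H_2+\frac{\Delta(H)}{\sqrt r}\leq\frac{|\nA'(H)|_K}{2\sqrt{nr}}\qquad\text{for all }H\in\nH_n .
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Apply Proposition~\ref{prop:nsp} with a small $\delta$ in place of $\varepsilon$, with rank $r'=\max(r,r_0)$ and in dimension $n'=\max(n,r_0)$, padding matrices with zeros. For large $C$ we have $m\geq m_0:=\lfloor\alpha\beta n'r'\rfloor$. Let $\pi$ be the fraction of the $m_0$-element subfamilies of $(g_i)$ for which the conclusion fails. It is an average of means of $\ell=\lfloor m/m_0\rfloor$ independent indicators. Jensen's inequality gives $\EE e^{cm_0\ell\pi}\leq2^\ell$. After enlarging $r_0$, we thus have $\pi\leq\delta$ with probability at least $1-e^{-c'm}$. Averaging over the good subfamilies shows that $\nA'$ has the null space property of order $r'$ with margin $\gamma(\alpha)-\delta$ and constant
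\[
\tau=\frac{\sqrt{\alpha\beta}}{2(1-\delta)m^{1/q}}
\]
for $q\geq2$, and with constant $K\tau$ for $q<2$.

Let $W=(\Gamma^*\Gamma/m)^{1/2}$. Then $a_i=W^{-1}g_i$ is a normalized random tight frame and
\begin{equation}\label{eq:W}
\nA(WHW)=\nA'(H).
\end{equation}
For large $C$, with probability at least $1-e^{-c'm}$ the spectrum of $W^{-2}$ lies in $[1-\delta,1+\delta]$. The singular values of $\tilde H=W^{-1}HW^{-1}$ and of $H$ then agree up to factors in this interval. Hence $\norm{\tilde H}_2\geq(1-\delta)\norm H_2$ and, at order $r'$, $\Delta(\tilde H)\geq(1+\delta)\Delta(H)-2\delta\sqrt{r'}\norm H_2$. So $\nA$ has the null space property with margin $\gamma(\alpha)-O(\delta)$ and the same constant. Now \eqref{eq:rec} for $r'\geq r$ implies \eqref{eq:err}.
\end{proof}

To prove Proposition~\ref{prop:nsp} we split the spectrum of $H$ into three parts. The few largest eigenvalues are handled by conditioning, the next $O(r)$ by comparing $\nB$ with $\nG$, and the rest through the spectral edge of $\nB^*\lambda=\sum_i\lambda_iB_i$. The idea of conditioning on large eigenvalues before comparing with a Gaussian model is also used for ellipsoid fitting in \cite{MW}. Until the end of that proof, $o(\cdot)$ refers to $r\to\infty$, uniformly in $n\geq r$. We freely use Gaussian concentration, and the fact that a set of matrices of rank at most $k$ in the Frobenius unit ball has a $\delta$-net of size $(C/\delta)^{Cnk}$ \cite{CP}.

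\begin{lemma}\label{lem:par}
In \eqref{eq:gamma}, $\alpha$ is strictly decreasing in $\zeta$ and takes all values in $[\alpha_*,\infty)$. We have $\gamma(\alpha_*)=0$ and $\gamma(\alpha)>0$ for $\alpha>\alpha_*$. If $\alpha\geq\alpha_*$, then $\kappa:=\zeta/p^2<1$ and
\begin{equation}\label{eq:par}
\frac{2\alpha\zeta^2}{1-\zeta}=\frac{p^2}{1-p},\qquad(1-p)\Big(1+\frac2{1-\zeta}\Big)<1,\qquad \alpha f(\kappa x^2)\leq f(x)\quad(0\leq x<1).
\end{equation}
\end{lemma}

\begin{proof}
The identity in \eqref{eq:par} restates $\psi(p)=\psi(\zeta)/2$. As $x|\psi'(x)|$ increases,
\[
\frac{d\log\alpha}{d\zeta}=\frac1{\zeta\psi(\zeta)}\Big(\frac{\zeta\psi'(\zeta)}{p\psi'(p)}-1\Big)<0 .
\]
From $\psi(3/4)>1/4$ we get $p>3/4$, so $y:=(1-p)^{-1/2}>2$, and $\alpha\to\infty$ as $\zeta\to0$. The identity gives
$\gamma=(1+1/y)\big((y-1)(1-\zeta)/(2\zeta)-1\big)$, which has the sign of $\frac{y-1}{y+1}-\zeta$ and is positive for small $\zeta$. For $\zeta=\frac{y-1}{y+1}$, the identity reads $\alpha=A(y):=(1+y)^3/y^2$, and $\alpha f(\zeta)=f(p)$ becomes \eqref{eq:ystar}. If $R(y)$ is the right side of \eqref{eq:ystar}, then $\log\frac{1+y}2-R/A$ vanishes at $1$ and has derivative $RA'/A^2$. It decreases on $(1,2)$, then increases, and is positive at $3$. So there is exactly one root $y_*>1$, and $y_*<3$. This proves the claims on the sign of $\gamma$.

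For $\alpha\geq\alpha_*$ we have $\zeta\leq\frac{y_*-1}{y_*+1}<\frac12<p^2$. Moreover $\zeta\leq\frac{y-1}{y+1}$, so the second expression in \eqref{eq:par} is at most $(y+2)/y^2<1$. Finally, $f(x)-\alpha f(\kappa x^2)$ vanishes at $0$ and has a double zero at $p$. Its derivative has the sign of $1-\kappa x^2-2\alpha\kappa^2x^2(1-x)$. By Descartes' rule this cubic has at most two positive roots. One is $p$, and by Rolle's theorem the other lies in $(0,p)$. So the function increases, returns to zero at $p$, and increases again.
\end{proof}

In the next lemma we apply Gaussian comparison to exponential moments, a device due to Stojnic \cite{St}.

\begin{lemma}\label{lem:gordon}
Let $\alpha>\alpha_*$, $\gamma=\gamma(\alpha)$ and $0<\varepsilon<\gamma$. There is $c>0$ such that for large $r$, $m\geq(\alpha-c)N$ and each fixed $\xi\in\RR^m$, with probability at least $1-e^{-cN}$,
\[
|\xi+\nG(H)|\geq t\Delta(H)+(\gamma-\varepsilon)\sqrt{2N}\,\big(\norm H_2^2+|\xi|^2/m\big)^{1/2}\qquad\text{for all }H\in\nH_n .
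\]
\end{lemma}

\begin{proof}
First let $\xi=0$. Put $\mu=\min(|\nG(H)|-t\Delta(H))$ and $\omega=\max(\ip GH+t\Delta(H))$, both over $\norm H_2=1$. Let $z\in\RR$ and $h\in\RR^m$ be independent standard Gaussians. By Gordon's min-max inequality \cite{Go}, $\mu+z$ stochastically dominates $|h|-\omega$. Thus
\begin{equation}\label{eq:lift}
\EE e^{-s\mu}\leq e^{-s^2/2}\,\EE e^{-s|h|}\,\EE e^{s\omega}\qquad(s\geq0).
\end{equation}
For $0\leq k\leq r$ let $\epsilon_j=1$ for $j\leq k$ and $\epsilon_j=-1$ for $j>k$. Put $\omega_k(G)^2=\sum_j(\lambda_j(G)+t\epsilon_j)_+^2$, with the eigenvalues in decreasing order. Splitting $H$ into its positive and negative parts and using von Neumann's trace inequality, we get
\begin{equation}\label{eq:split}
\omega\leq\max_{k\leq r}\big(\omega_k(G)^2+\omega_{r-k}(-G)^2\big)^{1/2}.
\end{equation}

Let $d$ range over nonnegative unit vectors and $(u_j)$ over orthonormal bases. With independent standard Gaussians $z_j\in\RR$ and $h_j\in\RR^{\beta n}\cong\FF^n$, consider the processes
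\[
\sum_jd_j(u_j^*Gu_j+z_j+t\epsilon_j)\qquad\text{and}\qquad\sum_jd_j(\sqrt2\operatorname{Re}h_j^*u_j+t\epsilon_j).
\]
They have equal means and variances. The first has larger covariances, since $|x|^2+1\geq2\operatorname{Re}x$. If $\omega_k(G)>0$, its maximum is at least $\omega_k(G)+\sum_jd_j(G)z_j$ for a unit vector $d(G)$. The maximum of the second is at most $R_k$, where $R_k^2=2\sum_j(|h_j|+\epsilon_j\sqrt{\beta n})^2$. For $\theta>0$, Slepian's inequality yields
\[
\EE e^{s\omega_k(G)}\leq1+e^{-s^2/2}\EE e^{sR_k}\leq1+e^{s^2(1/\theta-1)/2}\,\EE e^{\theta R_k^2/2}.
\]
Take $y=(1-p)^{-1/2}$ and $\theta=(y-1)/(2y)<1/2$. The last expectation is a product over $j$. Each factor with $j>k$ is bounded by a constant. By Laplace's method, each factor with $j\leq k$ equals $e^{\beta n(\Lambda+o(1))}$, where
\[
\Lambda=\max_{x>0}\Big(\theta(x+1)^2-\frac{x^2-1}2+\log x\Big)=\frac{y^2-1}{2y}+\log y ;
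\]
the function is concave and stationary at $x=y$.

The density of the ordered eigenvalues of $G$ is proportional to $\prod_{i<j}(\lambda_i-\lambda_j)_+^\beta e^{-\sum\lambda_j^2/2}$, which is log-supermodular. By the FKG inequality \cite{KR}, an increasing and a decreasing function of the eigenvalues are negatively correlated. Therefore, for $s_1,s_2\geq0$,
\[
\EE e^{s_1\omega_k(G)+s_2\omega_{r-k}(-G)}\leq\exp\Big(\frac{s_1^2+s_2^2}2\cdot\frac{y+1}{y-1}+N\Lambda+o(N)\Big).
\]
Let $s=s_0\sqrt N$ with $s_0=(y^2-1)/(\sqrt2y)=\zeta\sqrt{\alpha/(1-\zeta)}$. We sum over $k$ and over the integers $s_1,s_2\geq0$ with $s_1^2+s_2^2\leq(s+2)^2$. By \eqref{eq:split},
\[
e^{-s^2/2}\EE e^{s\omega}\leq\exp\big(N(s_0^2/(y-1)+\Lambda+o(1))\big).
\]
If $m/N\to\alpha$, then $-N^{-1}\log\EE e^{-s|h|}$ tends to
\[
\min_{x>0}\Big(s_0x+\frac{x^2-\alpha}2-\alpha\log\frac x{\sqrt\alpha}\Big)=s_0\sqrt{\alpha(1-\zeta)}+\frac{\alpha f(\zeta)}2 ,
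\]
attained at $x=\sqrt{\alpha(1-\zeta)}$. Now $\alpha f(\zeta)=f(p)$ and $s_0^2/(y-1)+\Lambda-f(p)/2=\sqrt2s_0(1+1/y)$. So \eqref{eq:lift} becomes $\EE e^{-s\mu}\leq\exp(-s\gamma\sqrt{2N}+o(N))$. Lowering $m/N$ by $c$ changes the exponent by $O(cN)$, and $\mu$ increases with $m$. Markov's inequality proves the claim for $\xi=0$.

For general $\xi$, apply this case with $\varepsilon/2$ in dimension $n+1$ to $H\oplus x$, $x\geq0$, for which $\Delta(H\oplus x)\geq\Delta(H)-x$. For a standard Gaussian $h\in\RR^m$ independent of $\nG$, we obtain for all $H$ and $x$
\[
|xh+\nG(H)|\geq t\Delta(H)+(\gamma-\varepsilon/2-r^{-1/2})\sqrt{2N}\,(\norm H_2^2+x^2)^{1/2}.
\]
Choose $x=|\xi|/|h|$, and use the concentration of $|h|$ and the invariance of $\nG$ under rotations of $\RR^m$.
\end{proof}

The following comparison uses Lindeberg's method in the form of \cite{MS,BM}.

\begin{lemma}\label{lem:univ}
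For all $B,\varepsilon>0$ there is $k$ with the following property. Let $\nN\subset\nH_n$ consist of at most $e^{Bm}$ matrices $L$ with $\norm L_2\leq1$ and $\norm L_\infty\leq k^{-1/2}$, and let $\chi:\nN\to\RR$. Let $\phi_1,\dots,\phi_m$ be locally Lipschitz with $|\phi_i'(x)|\leq B(1+|x|^3)$ and $\phi_i(x)-\phi_i(0)\geq-B|x|$. Then
\[
\EE\min_{L\in\nN}\Big(\chi(L)+\sum_i\phi_i(\nB(L)_i)\Big)
\]
changes by at most $\varepsilon m$ when $\nB$ is replaced by $\nG$.
\end{lemma}

\begin{proof}
Assume $\phi_i(0)=0$. Replacing the minimum by $-\theta^{-1}\log\sum_Le^{-\theta(\cdots)}$ with $\theta=4B/\varepsilon$ costs at most $\varepsilon m/4$. Exchange $B_i$ for $G_i$ one index at a time, conditioning on all other matrices. It suffices to show that
\[
\EE\log Z(B_1)-\EE\log Z(G)\to0\quad(k\to\infty),\qquad Z(Y)=\int e^{-\theta\phi(\ip YL)}\,d\pi(L),
\]
uniformly over admissible $\phi$ and probability measures $\pi$ on admissible $L$.

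For large $k$, the second moments of $e^{-\theta\phi(\ip YL)}$ are uniformly bounded for both choices of $Y$. By Jensen's inequality, so are those of $\log Z(Y)$. With uniformly small error in expectation, we may therefore first replace $\log Z$ by $\log\max(Z,\delta)$ for a small $\delta$, and then $\pi$ by the empirical measure of a large fixed number $\ell$ of samples $L_1,\dots,L_\ell$. The vectors $(\ip{B_1}{L_j})_j$ and $(\ip G{L_j})_j$ have equal covariances. The cumulant of order $i\geq3$ of $\ip{B_1}L$ is a constant times $\tr L^i$, which is $O(k^{-1/2})$ for each fixed linear combination $L$ of the $L_j$. So the two vectors have the same subsequential limits in law. The test functions are equicontinuous on compact sets and grow at most linearly, which gives the uniform convergence.
\end{proof}

\begin{lemma}\label{lem:edge}
Let $n\to\infty$, and let $\lambda\in\RR^m$ be deterministic with $|\lambda|\leq1$ and $\sqrt n\norm\lambda_{\ell_\infty}\to0$. Put $Y=\nB^*\lambda$. Then, in probability, $\norm Y_\infty\leq(1+o(1))t$, and each moment of the spectral distribution of $Y/t$ differs by $o(1)$ from that of the semicircle law on $[-|\lambda|,|\lambda|]$.

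Moreover, for $K\geq1$, $\varepsilon>0$ and $m=\lfloor\alpha N\rfloor$ there are $C_0,c>0$ such that for large $r$, with probability at least $1-e^{-cm}$,
\begin{equation}\label{eq:bulk}
|\nB(R)|_K\leq(1+\varepsilon)t\norm R_1+C_0\sqrt m\norm R_2\qquad\text{for all }R\in\nH_n .
\end{equation}
\end{lemma}

\begin{proof}
Expand $\EE\tr Y^k$ by Wick's formula. Centering removes the pairings within one factor $g_ig_i^*$. Each remaining pairing links the $k$ factors into classes of sizes $j_1,\dots,j_v\geq2$ and contributes
\[
(\beta/2)^{k/2}\,n^{u}\prod_{a\leq v}\sum_i\lambda_i^{j_a},
\]
where $u$ is the number of free matrix indices. The $k$ pairs are the edges of a connected graph on the classes and the free indices, so $u+v\leq k+1$. Since $|\sum_i\lambda_i^j|\leq\norm\lambda_{\ell_\infty}^{j-2}$, the terms with some $j_a\geq3$ are $o(n^{1+k/2})$. The others add up to $|\lambda|^k\EE\tr G^k$. The same count applies to $\EE(\tr Y^k)^2$, where the graph has at most two components. This proves the claim on moments.

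For the norm we use a moment comparison as in \cite{CHZ}. By the expansion, $\EE\tr Y^k$ does not decrease if $\lambda$ is replaced by a vector with $\ell=\lfloor\norm\lambda_{\ell_\infty}^{-2}\rfloor\gg n$ entries $\ell^{-1/2}$. Then $Y=\sqrt{\beta/(2\ell)}\,(\Gamma_\ell^*\Gamma_\ell-\ell\id)$ for an $\ell\times n$ Gaussian matrix $\Gamma_\ell$. The singular values of $\sqrt\beta\,\Gamma_\ell$ are distributed as those of a bidiagonal matrix with independent entries $\chi_{\beta(\ell-j)}$, $0\leq j<n$, on the diagonal and $\chi_{\beta(n-j)}$, $1\leq j<n$, next to it \cite{DE}. So those of $\Gamma_\ell$ are within $\sqrt n+n/\sqrt\ell+\varrho$ of $\sqrt\ell$, where $\norm\varrho_{L^{2k}}=O(\sqrt k+\sqrt{\log n})$. The choice $k=2\lceil\log^2n\rceil$ gives $(\EE\tr Y^k)^{1/k}\leq(1+o(1))t$.

For \eqref{eq:bulk}, take a $\delta$-net of the convex body in the definition of $|\cdot|_K$, in the norm given by that body. It has at most $(3/\delta)^m$ points and computes $|\cdot|_K$ up to a factor $1-\delta$. For $\lambda$ in the net, consider the Frobenius distance from $\nB^*\lambda$ to $\{\norm Y_\infty\leq(1+\delta)t\}$. It vanishes with probability $1-o(1)$. It is a $6K$-Lipschitz function of $\Gamma$ on $\{\norm\Gamma_\infty\leq3\sqrt m\}$, an event of probability at least $1-e^{-cm}$. Within this event it exceeds $C\sqrt m$ with probability at most $e^{-cC^2m/K^2}$. For small $\delta$ and large $C$, a union bound gives \eqref{eq:bulk}.
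\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nsp}]
Write $\gamma=\gamma(\alpha)$. Constants $C$ depend only on $\alpha$, and it suffices to obtain the margin $\gamma-C\varepsilon$ for small $\varepsilon$. The parameters are chosen in the order $K,M,\delta,k,r_0$. Put
\[
Q(S,L,\tau)=|\nB(S+L)+\tau\one|_K-t\Delta(L).
\]

\emph{Step 1: fixed $S$ and $\tau$.} Fix $\tau\in\RR$ and $S$ with $\norm S_2\leq1$. Let $\nN$ be as in Lemma~\ref{lem:univ}, with $LS=0$ and $\norm L_2^2+\norm S_2^2\geq1-\varepsilon$ for all $L\in\nN$. We claim that if $K$ is large in terms of $\varepsilon$, and $k$ is large in terms of $\varepsilon,K,B$, then with probability at least $1-e^{-cm}$
\begin{equation}\label{eq:step1}
\min_{L\in\nN}Q(S,L,\tau)\geq(\gamma-C\varepsilon)\sqrt{2N}.
\end{equation}

Since $LS=0$, the vector $\xi=\nB(S)+\tau\one$ is independent of $(\nB(L))_{L\in\nN}$. As $\ip{B_1}S$ has bounded fourth moment, $\EE\min(\xi_1^2,K_0)\geq\norm S_2^2-\varepsilon$ for some $K_0$ depending only on $\varepsilon$. Let $I$ range over the index sets that omit $\lceil m/K^2\rceil$ indices. By Hoeffding's inequality, for large $K$ we have $|\xi_I|^2\geq(\norm S_2^2-3\varepsilon)m$ for all $I$, with probability at least $1-e^{-cm}$. Condition on such a $\xi$.

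Every $v\in\RR^m$ satisfies $|v|_K\geq\min_I|v_I|$. To see this, truncate the entries of $v$ at their $\lceil m/K^2\rceil$-th largest modulus and use the normalized result as $\lambda$. For large $K$, Lemma~\ref{lem:gordon} and a union bound over $I$ now show that
\[
\min_{L\in\nN}\big(|\xi+\nG(L)|_K-t\Delta(L)\big)\geq(\gamma-C\varepsilon)\sqrt{2N}
\]
with probability $1-o(1)$. The left side is never below $-\sqrt{2N}$, so such a bound also holds in expectation. By Lagrange duality,
\[
\sqrt m\,|v|_K=\min_{s\geq0}\Big(\frac{sm}2+\sum_i\phi_s(v_i)\Big),\qquad\phi_s(x)=\max_{|z|\leq K}\Big(xz-\frac{sz^2}2\Big).
\]
Thus $\sqrt m$ times the left side of \eqref{eq:step1} equals $\min_sV_s$, where
\[
V_s=\min_{L\in\nN}\Big(\frac{sm}2+\sum_i\phi_s(\xi_i+\nB(L)_i)-\sqrt m\,t\Delta(L)\Big).
\]
The functions $\phi_s$ are $K$-Lipschitz, so Lemma~\ref{lem:univ} gives $\EE V_s\geq(\gamma-C\varepsilon)\sqrt{2Nm}$ for every $s$. Now $V_s$ is a function of the restriction $\Gamma'$ of $\Gamma$ to the kernel of $S$, and its gradient has norm at most $2K\norm{\Gamma'}_\infty$. Hence its variance is $O(m)$ by the Poincar\'e inequality, and it is $6K\sqrt m$-Lipschitz on $\{\norm{\Gamma'}_\infty\leq3\sqrt m\}$. It follows that $V_s\geq\EE V_s-\varepsilon m$ with probability at least $1-e^{-cm}$. Finally, $V_s\geq sm/2-\sqrt{2Nm}$ and $|V_s-V_{s'}|\leq K^2m|s-s'|$. So a bounded number of values of $s$ suffices, and \eqref{eq:step1} follows.

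\emph{Step 2: decomposition.} Let $\norm H_2=1$. We may assume $\Delta(H)\geq-\gamma\sqrt r$, so that $\norm H_1\leq(2+\gamma)\sqrt r$. Write $H=S+L+R$, where $S$ carries the $k$ eigenvalues of largest modulus and $L$ the next $Mr$ (or all remaining ones, if there are fewer). Then
\[
\norm L_\infty\leq k^{-1/2},\qquad\norm R_2^2\leq C/M,\qquad\Delta(H)\leq\sqrt k+\Delta(L)-\norm R_1 .
\]
Put $\tau=\sqrt{\beta/2}\tr H$, so that $|\tau|\leq C\sqrt r$ and $\sqrt{\beta/2}\,\nA'(H)=\nB(H)+\tau\one$. If $M$ is large in terms of $K$ and $\varepsilon$, and $r$ is large, then \eqref{eq:bulk} gives
\begin{equation}\label{eq:step2}
\sqrt{\beta/2}\,|\nA'(H)|_K-t\Delta(H)\geq Q(S,L,\tau)-C\varepsilon\sqrt N .
\end{equation}

\emph{Step 3: nets.} Consider the triples $(\Pi,S,\tau)$ where $\Pi$ is a projection of rank $k$, $S=\Pi S\Pi$, $\norm S_2\leq1$ and $|\tau|\leq C\sqrt r$. They have a $\delta$-net of size $e^{O(n)}=e^{o(m)}$. For each net point $(\Pi',S',\tau')$ take a $\delta$-net of
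\[
\{L':\Pi'L'=0,\ \operatorname{rank}L'\leq Mr,\ \norm{L'}_2\leq1,\ \norm{L'}_\infty\leq k^{-1/2}\}.
\]
Its size is at most $e^{Bm}$, where $B$ depends on $M$ and $\delta$ but not on $k$. Keep the points with $\norm{L'}_2^2+\norm{S'}_2^2\geq1-\varepsilon$. By a union bound, \eqref{eq:step1} holds for all these nets at once.

Given $H$, let $\Pi$ be the spectral projection belonging to $S$ and choose $(\Pi',S',\tau')$ within $\delta$ of $(\Pi,S,\tau)$. Then $(\id-\Pi')L(\id-\Pi')$ lies in the above set and is within $2\delta$ of $L$. So some net point $L'$ is within $3\delta$ of $L$, and it has been kept if $M$ is large and $\delta$ is small. By \eqref{eq:bulk} and the bounds on the ranks, $Q(S,L,\tau)$ and $Q(S',L',\tau')$ differ by at most $C'\delta\sqrt N$, where $C'$ does not depend on $\delta$ or on $k\leq r$. Choose $\delta\leq\varepsilon/C'$, combine \eqref{eq:step1} with \eqref{eq:step2}, and divide by $\sqrt{2N}$.
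\end{proof}

We turn to Theorem~\ref{th:opt}, and from now on all limits are taken as in that theorem. The extremal matrices consist of a projection with unusually small measurements and of positive matrices of high rank. Let $\nM$ be the set of matrices $P/\sqrt r$, where $P$ is an orthogonal projection of rank $r$.

To find the projection, we plant a moderately good one, so weakly that the law of $\nG$ hardly changes, and then improve it. The idea of reading off the minimum of a homogeneous random function from its critical temperature appears in Subag's work \cite{Su}. Our entropy estimate is a discrete version of the adaptive interpolation of Barbier and Macris \cite{BaMa}, and the improvement uses Bolthausen's conditioning technique \cite{Bo}.

\begin{lemma}\label{lem:plant}
Let $\alpha\geq\alpha_*$, and let $\kappa$ be as in Lemma~\ref{lem:par}. Draw $X_0$ uniformly from $\nM$, and then $G_1,\dots,G_m$ independently from $N(0,\id-\kappa X_0\otimes X_0)$. The relative entropy of the law of $(G_1,\dots,G_m)$ with respect to the standard Gaussian law is $o(N)$.
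\end{lemma}

\begin{proof}
For $\norm X_2\leq1$ let $\ell_X$ be the density of $N(0,\id-\kappa X\otimes X)$ with respect to $N(0,\id)$. Let $Y_h-hX_0$ be an independent standard Brownian motion in $\nH_n$, and put
\[
Z(k,h)=\int_\nM e^{\ip{Y_h}X-h/2}\prod_{i\leq k}\ell_X(G_i)\,dX,\qquad F(k,h)=\EE\log Z(k,h),
\]
where $dX$ is the uniform probability measure. We must show $F(m,0)=o(N)$. Throughout, $k\leq m$ and $h=O(N)$. Let $\bar X$ and $\Sigma$ be the mean and covariance of $X_0$ given $G_1,\dots,G_k,Y_h$, and let $\rho(k,h)=\EE\norm{\bar X}_2^2$. By It\^o's formula,
\begin{equation}\label{eq:ito}
d\log Z=\tfrac12\norm{\bar X}_2^2\,dh+\ip{\bar X}{d\Xi},\qquad d\bar X=\Sigma\,d\Xi,
\end{equation}
where $d\Xi=dY-\bar X\,dh$ is the innovation Brownian motion. Hence $\partial_hF=\rho/2$ and $\partial_h\rho=\EE\norm\Sigma_2^2$.

\emph{Step 1: concentration.} We have $\Var\log Z=O(N)$. Indeed, by invariance we may fix $X_0$ and use the Poincar\'e inequality. The gradient in $Y_h$ has norm at most $1$. The gradient in $G_i$ is the posterior mean of $-\frac\kappa{1-\kappa}\ip{G_i}XX$. Its mean square is bounded, because $(G_i,X)$ has the law of $(G_i,X_0)$ when $X$ is drawn from the posterior. Integrating \eqref{eq:ito} over $[h,h+T]$ and using that $\bar X$ is a martingale in the unit ball, we find
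\[
\Var\norm{\bar X}_2^2\leq C\big(N/T^2+1/T+\rho(k,h+T)-\rho(k,h)\big).
\]
Take $T=N^{2/3}$ and recall that $0\leq\rho\leq1$. Then $e(k,h):=\Var\norm{\bar X}_2^2+\EE\norm\Sigma_2^2$ satisfies
\begin{equation}\label{eq:overlap}
\int_0^{CN}e(k,h)\,dh=O(N^{2/3}).
\end{equation}

\emph{Step 2: one more sample.} Let $\bar\ell$ be the posterior mean of $\ell_X$, and let $\EE_G$ denote integration against $N(0,\id)$. Then $F(k+1,h)-F(k,h)=\EE\,\EE_G\,\bar\ell\log\bar\ell$. Gaussian integration gives
\[
\EE_G\,\ell_X\ell_{X'}=(1-\kappa^2\ip X{X'}^2)^{-1/2},\qquad\EE_G\,\ell_X\log\ell_X=\tfrac12\varphi(\norm X_2^2),\qquad\varphi(x):=f(\kappa x).
\]
For independent posterior samples $X,X'$, both $\ip X{X'}$ and $\ip X{\bar X}$ have mean $\norm{\bar X}_2^2$ and variance at most $3\norm\Sigma_2$. Hence $\EE_G(\bar\ell-\ell_{\bar X})^2\leq C\norm\Sigma_2^{1/2}$. All densities are bounded by $(1-\kappa)^{-1/2}$, and $x\log x$ is H\"older continuous on bounded intervals. So for some $c\in(0,1)$,
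\begin{equation}\label{eq:cavity}
F(k+1,h)-F(k,h)=\tfrac12\varphi(\rho(k,h))+O(e(k,h)^c).
\end{equation}

\emph{Step 3: no samples.} We show that
\begin{equation}\label{eq:init}
F(0,h)\leq\tfrac12\max_{0\leq x<1}\big(hx^2-Nf(x)\big)+o(N).
\end{equation}
Both sides are Lipschitz in $h$, so we may take $h=Nv^2/2$ with $v$ fixed. For $X=UU^*/\sqrt r$ we have $\ip{Y_h}X=\frac{\beta n}2\tr U^*TU$, where $T=v^2P_0+2vG/t$, $P_0=\sqrt rX_0$ and $G$ is standard Gaussian. Write an $n\times r$ Gaussian matrix in polar form $V=US$. Then $U$ is uniform and independent of $S$, and $\EE S^2=n\id$. For $z>\lambda_{\max}(T)$, Jensen's inequality in $S$ gives
\[
e^{h/2}Z(0,h)\leq e^{N(z-1)/2}\,\EE_Ve^{\frac\beta2\tr V^*(T-z+1)V}=e^{N(z-1)/2}\det(z-T)^{-\beta r/2}.
\]
For unit vectors, $\norm{uu^*-u'u'^*}_2\leq\sqrt2|u-u'|$. The Sudakov--Fernique inequality, concentration and $r=o(n)$ thus give $\lambda_{\max}(T)\leq\max_s(v^2(1-s^2)+2vs)+o(1)\leq1+v^2+o(1)$ in probability. The term $v^2P_0$ does not affect the limiting spectral distribution of $T$. The integral of $\log(1+v^2-vx)$ against the semicircle law on $[-2,2]$ is $v^2/2$ for $v\leq1$ and $2\log v+1/(2v^2)$ for $v>1$. Let $z\downarrow1+v^2$, and use $\Var\log Z=O(N)$ to pass to expectations. Then $\limsup2F(0,h)/N$ is at most $0$ for $v\leq1$ and at most $v^2/2-2\log v-1/(2v^2)$ for $v>1$. These are the values of $v^2x^2/2-f(x)$ at $x=(1-v^{-2})_+$, which proves \eqref{eq:init}.

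\emph{Step 4: interpolation.} For $h_m\in[0,\delta N]$ define $h_k=h_{k+1}+\varphi'(\rho(k,h_{k+1}))$, $k=m-1,\dots,0$. By \eqref{eq:cavity} and the convexity of $F(k,\cdot)$ and $\varphi$, for every $x\in[0,1)$,
\[
F(k+1,h_{k+1})\leq F(k,h_k)+\tfrac12\big(\varphi(x^2)-x^2(h_k-h_{k+1})\big)+Ce(k,h_{k+1})^c .
\]
Sum over $k$, with $x$ the maximizer in \eqref{eq:init} for $h=h_0$. The last inequality in \eqref{eq:par} gives
\[
F(m,0)\leq F(m,h_m)\leq\delta N/2+o(N)+C\sum_ke(k,h_{k+1})^c .
\]
Since $\varphi'$ and $\rho(k,\cdot)$ are nondecreasing, each map $h_m\mapsto h_{k+1}$ is increasing and does not contract distances. By \eqref{eq:overlap} and H\"older's inequality, the average of the sum over $h_m\in[0,\delta N]$ is $o(N)$. As $\delta>0$ is arbitrary, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:proj}
Put $u=1+\gamma(\alpha)$ if $\alpha\geq\alpha_*$ and $u=\sqrt{\alpha/\alpha_*}$ otherwise. For every $\delta>0$ there is $B$ such that, with probability tending to one, some $L\in\nM$ satisfies $|\nB(L)|\leq(u+\delta)\sqrt{2N}$ and $\norm{\nB(L)}_{\ell_4}^4\leq Bm$.
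\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:gs}
\EE\min_{L\in\nM}|\nG(L)|\leq(u+o(1))\sqrt{2N}.
\end{equation}
If a minimizer is chosen as a function of $\nG^*\nG$, its image under $\nG$ has a rotation invariant law. So the case $\alpha<\alpha_*$ follows from the case $\alpha=\alpha_*$ by deleting coordinates, and we assume $\alpha\geq\alpha_*$. By Talagrand's inequality \cite{Ta}, the mean of a $1$-Lipschitz function under a law with relative entropy $D$ differs from its standard Gaussian mean by at most $\sqrt{2D}$. It therefore suffices to prove \eqref{eq:gs} under the law of Lemma~\ref{lem:plant}. In other words, we may fix $X_0=U_0U_0^*/\sqrt r$ and replace $\nG$ by $\nG\circ\mathcal D$, where $\mathcal D$ multiplies the component along $X_0$ by $\sqrt{1-\kappa}$.

Define nested finite sets as follows: $I_0=\{0\}$, $J_d$ is the set of unordered pairs from $I_d$ with repetition allowed, and $I_{d+1}=\{0\}\cup(J_d\times I_d)$. Identify $\RR^{J_d}$ with the real symmetric $I_d\times I_d$ matrices through their standard orthonormal basis $(E_j)$. Fix $d$. We construct orthonormal vectors $\lambda_j\in\RR^m$, $j\in J_d$, and $n\times r$ matrices $U_a$, $a\in I_d$, with $U_a^*U_{a'}=\delta_{aa'}\id$. The map $X(S)=r^{-1/2}\sum S_{aa'}U_aU_{a'}^*$ is then isometric. Go through the indices in the order $J_0$, $I_1\setminus I_0$, $J_1\setminus J_0,\dots,J_d\setminus J_{d-1}$.
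\begin{itemize}
\item For a new $j$, reveal the part of $\nG(X(E_j))$ orthogonal to the earlier vectors, and let $\lambda_j$ be its direction.
\item For a new $(j,a)$, reveal the part of $(\nG^*\lambda_j)U_a$ orthogonal to the columns of the earlier matrices, and let $U_{(j,a)}$ be its polar factor.
\end{itemize}
View $\nG$ as a standard Gaussian element of $\RR^m\otimes\nH_n$. The two kinds of steps reveal its projections onto
\[
\{\lambda\otimes X(E_j):\lambda\perp\text{earlier vectors}\}\quad\text{and}\quad\{\lambda_j\otimes(VU_a^*+U_aV^*):V\perp\text{earlier columns}\}.
\]
Each of these subspaces is determined by the past and is orthogonal to all earlier ones. So each projection is conditionally standard Gaussian. As $r=o(n)$, the revealed vector is $(1+o(1))\sqrt m\,\lambda_j$, and the revealed matrix is $\sqrt{\beta n/2}\,(U_{(j,a)}+o(1))$ in operator norm. The unrevealed part of $\nG$ contributes to $\nG(X(E_j))$ a conditionally Gaussian vector in the span of the finitely many $\lambda_i$, which is bounded in probability. For fixed $S\in\RR^{J_d}$ we conclude that, in probability,
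\begin{equation}\label{eq:tree}
\frac{\nG(X(S))}{\sqrt N}=\sum_{j\in J_d}\Big(\sqrt\alpha\,\ip S{E_j}+\sqrt2\sum_{a:\,(j,a)\in I_d}S_{a,(j,a)}\Big)\lambda_j+o(1).
\end{equation}

In these coordinates $\mathcal D$ multiplies $S_{00}$ by $\sqrt{1-\kappa}$. Define $x^d\in\RR^{I_d}$ and $v^d\in\RR^{J_d}$ by
\[
x^0=\sqrt p\,e_0,\qquad v^d=\frac{\mathcal D(x^d\otimes x^d)}{\sqrt{1-\zeta}},\qquad x^{d+1}=\sqrt p\,e_0-\sqrt{1-p}\;v^d\otimes x^d .
\]
By induction, $x^d$ and $v^d$ are restrictions of $x^{d+1}$ and $v^{d+1}$. With $s_d=|x^d|^2$ we have
\[
|v^d|^2=\frac{s_d^2-\zeta}{1-\zeta},\qquad s_{d+1}=p+(1-p)s_d\frac{s_d^2-\zeta}{1-\zeta}.
\]
The map $s_d\mapsto s_{d+1}$ is increasing and convex on $[p,1]$ and fixes $1$. Its slope at $1$ is less than $1$ by \eqref{eq:par}. Hence $s_d\to1$, $|v^d|\to1$ and $|v^d-v^{d-1}|\to0$. For $S=\mathcal D(x^d\otimes x^d)$, the coefficient vector in \eqref{eq:tree} is
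\[
\sqrt{\alpha(1-\zeta)}\,v^d-\sqrt{2(1-p)}\,s_{d-1}v^{d-1},
\]
whose norm tends to $\sqrt2(1+\gamma)$ as $d\to\infty$. Since $X(x^d\otimes x^d)/s_d\in\nM$, we obtain the bound \eqref{eq:gs} in probability. It holds in expectation because the minimum is at most $|\nG(X_0)|$.

On matrices of rank at most $2r$, the norm of $\nG$ is $O(\sqrt m)$ in mean square \cite{CP}. Given $\varepsilon>0$, \eqref{eq:gs} and concentration thus provide a net $\nN\subset\nM$ of size $e^{O(m)}$ with $\EE\min_\nN|\nG(L)|^2\leq2N(u^2+\varepsilon)$. By rotation invariance, the minimizer has $\EE\norm{\nG(L)}_{\ell_4}^4\leq Cm$ with an absolute constant $C$. On $\nM$ we have $\norm L_\infty=r^{-1/2}\to0$. So Lemma~\ref{lem:univ} with $\phi(x)=x^2+\varepsilon x^4$ gives
\[
\EE\min_{L\in\nN}\sum_i\phi(\nB(L)_i)\leq2N(u^2+C\varepsilon).
\]
Replacing $B_i$ by an independent copy $B_i'$ raises this minimum by at most $\phi(\ip{B_i'}L)$, where $L$ is the old minimizer. By the Efron--Stein inequality its variance is $O(m)$. For small $\varepsilon$, the lemma follows from Chebyshev's inequality.
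\end{proof}

The last lemma is a version of the quotient property \cite{CP,KKM} with sharp constant and positive preimages.

\begin{lemma}\label{lem:quot}
Fix $\delta,B>0$. With probability tending to one, the following holds.
\begin{enumerate}
\item[(i)] Every $e\in\RR^m$ equals $\nA'(R)$ for some $R$ with $\norm R_1\leq C|e|/\sqrt n$.
\item[(ii)] For every $v$ with $|v|\leq(1-\delta)\sqrt{2N}$ and $\norm v_{\ell_4}^4\leq Bm$ there is $Z\succeq0$ with $\tr Z=\sqrt r$, $\norm Z_2=o(1)$ and $|\nB(Z)-v|=o(\sqrt m)$, uniformly in $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the following case of \cite[Theorem 3.3]{ALPT}. Take $m\to\infty$ independent centered vectors in dimension $d\gg m$ with uniformly subexponential marginals, whose squared norms are all $(1+o(1))d$ with probability tending to one. Then the matrix with these columns has all singular values $(1+o(1))\sqrt d$ in probability. This applies to the $B_i$ and to their traceless parts, with $d\sim\beta n^2/2$. Hence $\norm{\nB^*\lambda}_2\leq Cn|\lambda|$ and $\norm{\nA'^*\lambda}_2\geq cn|\lambda|$ for all $\lambda$. The second bound gives (i), because $\norm R_1\leq\sqrt n\norm R_2$.

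For (ii), choose $\theta>0$ smaller than the mass that the semicircle law on $[-1,1]$ gives to $[1-\delta,1]$. Let $\mathcal Z=\{Z:0\preceq Z\preceq\id/(\theta n),\ \tr Z=1\}$ and $h(\lambda)=\max_{Z\in\mathcal Z}\ip{\nB^*\lambda}Z$. For $|\lambda|\leq1$, let $\lambda'$ arise from $\lambda$ by setting the entries of modulus greater than $r^{1/4}/\sqrt m$ to zero. There are at most $m/\sqrt r$ of them. Note that $\EE h(\lambda)^2=O(n)$. Jensen's inequality and Lemma~\ref{lem:edge} give, uniformly in $\lambda$,
\[
\EE h(\lambda)\geq\EE h(\lambda')\geq(1-\delta)t|\lambda'|-o(\sqrt n).
\]
On the other hand, H\"older's inequality gives $\ip\lambda v/\sqrt r\leq(1-\delta)t|\lambda'|+O(r^{-1/8}\sqrt n)$ for all admissible $v$.

On the event $\max_i|g_i|\leq2\sqrt n$, whose probability tends to one, $h(\lambda)$ is an $O(n^{-1/2})$-Lipschitz function of $\Gamma$. Within this event, a deviation of $\varepsilon\sqrt n$ from the mean has probability at most $e^{-cn^2}$. As $m=o(n^2)$, we can take a union bound over an $\varepsilon$-net of the unit ball. Moreover, $h$ is $O(\sqrt n)$-Lipschitz in $\lambda$ by the bound on $\nB^*$. Thus $\ip\lambda v/\sqrt r\leq h(\lambda)+o(\sqrt n)$ for all $|\lambda|\leq1$ and all admissible $v$. This says that $v/\sqrt r$ is within $o(\sqrt n)$ of the convex set $\nB(\mathcal Z)$. Finally, matrices in $\sqrt r\mathcal Z$ have Frobenius norm at most $\sqrt{r/(\theta n)}=o(1)$.
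\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:opt}]
All statements below hold with probability tending to one. We use the coupling \eqref{eq:W}, in which $\norm{W-\id}_\infty\to0$. Since the frame is tight, $\tr H$ is the mean of the entries of $\nA(H)$. Let $P_0$ be a fixed projection of rank $r$. Each entry of $\nA(P_0/r)$ has mean $1$ and variance $O(1/r)$, so
\begin{equation}\label{eq:one}
|\nA(P_0/r)-\one|=o(\sqrt m).
\end{equation}

(a) The upper bounds follow from Theorem~\ref{th:main} and the continuity of $\gamma$. For the lower bounds we may by homogeneity assume $D_1\sigma+D_2\nu=1$, that is, $2\sigma+\sqrt{\alpha\beta}\,\nu=\gamma$. Take $L$ from Lemma~\ref{lem:proj}, and let $Z_\pm$ be given by Lemma~\ref{lem:quot}(ii) for $v=\pm\nB(L)/(1+\gamma+2\delta)$. The matrices $L+\sigma Z_-$ and $(1+\sigma)Z_+$ are positive semidefinite and have the same trace. For $X=W(L+\sigma Z_-)W$ and $Z=(1+\sigma)WZ_+W$ we therefore get
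\[
|\nA(X-Z)|=\sqrt{\frac2\beta}\Big(1-\frac{1+2\sigma}{1+\gamma+2\delta}\Big)|\nB(L)|+o(\sqrt m)\leq2(\nu+C\delta)\sqrt m ,
\]
as well as $\norm{X_{r,c}}_1\leq(\sigma+o(1))\sqrt r$ and $\norm{X-Z}_2=1+o(1)$. The first bound implies $\tr(X-Z)=O(1)$. Add $|\tr(X-Z)|P_0/r$ to the matrix with the smaller trace. By \eqref{eq:one}, this subtracts from $\nA(X-Z)$ its mean, up to $o(\sqrt m)$. So the three estimates persist. After multiplying both matrices by $1-C'\delta$, we have $X,Z\succeq0$ with
\begin{equation}\label{eq:pair}
\tr X=\tr Z,\quad\norm{X_{r,c}}_1\leq(1-\delta)\sigma\sqrt r,\quad|\nA(X-Z)|\leq2(1-\delta)\nu\sqrt m ,
\end{equation}
and $\norm{X-Z}_2\geq(1-O(\delta))(D_1\sigma+D_2\nu)$. For $b=\nA(X+Z)/2$, the matrix $Z$ solves the problem that defines $E_+$. Letting $\delta\to0$ gives the lower bound on $E_+$.

For $E$, use \eqref{eq:pair} with $\nu/2$ in place of $\nu$, and put $b=\nA(Z)+\nu\one$. Then $Z$ is feasible for \eqref{eq:min}. Every feasible $Z'$ has $\norm{Z'}_1\geq\tr Z'\geq\ip b\one/m-\nu=\norm Z_1$, so $Z$ is a solution. By \eqref{eq:one}, $\hat X=X+\nu P_0/r$ satisfies $|b-\nA(\hat X)|\leq\nu\sqrt m$. Moreover $\norm{\hat X_{r,c}}_1\leq\sigma\sqrt r$ and $\norm{\hat X-X}_2=o(1)$. This gives the lower bound on $E$.

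(b) Let $r'=\lfloor(1-\delta)r\rfloor$ and $r''=\lfloor\delta r\rfloor$. Apply Lemma~\ref{lem:proj} with rank $r'$ in the first $n-r''$ coordinates to obtain $L$. Let $P$ project onto the other coordinates, and put $X=L-P/\sqrt{r'}$. Then $X$ has rank at most $r$, $\norm{\nB(X)}_{\ell_4}^4=O(m)$, and
\[
\tr X=(1+O(\delta))\sqrt r,\qquad\norm X_1-\tr X\geq\delta\sqrt r,\qquad|\nB(X)|\leq\big(\sqrt{\alpha/\alpha_*}+O(\sqrt\delta)\big)\sqrt{2N}.
\]
For small $\delta$, Lemma~\ref{lem:quot}(ii) applies to $\sqrt r\,\nB(X)/\tr X$. After rescaling, it yields $Z\succeq0$ with $\tr Z=\tr X$ and $|\nA'(X-Z)|=o(\sqrt m)$. By part (i) there is $R$ with $\norm R_1=o(\sqrt r)$ such that $H=Z+R-X$ lies in the kernel of $\nA'$. By \eqref{eq:mirsky}, $\Delta(H)\geq(\delta-o(1))\sqrt r$, while $\norm H_1=O(\sqrt r)$. Hence $\tilde H=WHW$ lies in the kernel of $\nA$ and has $\Delta(\tilde H)>0$. So $-\tilde H_{r,c}$ has the same measurements as $\tilde H_r$ and a smaller nuclear norm.
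\end{proof}

\begin{remark}
Omitting $W$ from the proofs shows that Theorem~\ref{th:main} and Theorem~\ref{th:opt}(b) also hold for the independent Gaussian vectors of \cite{KRT,KKRT}. The lower bound on $E$, and with it the optimality of $D_1$, uses that the frame is tight. Theorem~\ref{th:main} covers all ranks, but we have proved its sharpness only for $1\ll r\ll n$. We have not determined the best constants for bounded $r$ or for $r$ proportional to $n$, the best $D_2$ for $q\neq2$, or the remaining factor between $1/2$ and $1$ in Theorem~\ref{th:opt}(a).
\end{remark}

\begin{thebibliography}{99}
\bibitem{ASH} E. Abbasi, F. Salehi, B. Hassibi, \emph{Universality in learning from linear measurements}, arXiv:1906.08396.
\bibitem{ALPT} R. Adamczak, A. E. Litvak, A. Pajor, N. Tomczak-Jaegermann, \emph{Restricted isometry property of matrices with independent columns and neighborly polytopes by random sampling}, Constr. Approx. 34 (2011); numbering as in arXiv:0904.4723.
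\bibitem{BM} A. S. Bandeira, A. Maillard, \emph{Exact threshold for approximate ellipsoid fitting of random points}, Electron. J. Probab. 30 (2025).
\bibitem{BaMa} J. Barbier, N. Macris, \emph{The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference}, Probab. Theory Related Fields 174 (2019).
\bibitem{Bo} E. Bolthausen, \emph{An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model}, Comm. Math. Phys. 325 (2014).
\bibitem{CHZ} T. T. Cai, R. Han, A. R. Zhang, \emph{On the non-asymptotic concentration of heteroskedastic Wishart-type matrix}, Electron. J. Probab. 27 (2022).
\bibitem{CP} E. J. Cand\`es, Y. Plan, \emph{Tight oracle bounds for low-rank matrix recovery from a minimal number of random measurements}, arXiv:1001.0339.
\bibitem{DE} I. Dumitriu, A. Edelman, \emph{Matrix models for beta ensembles}, J. Math. Phys. 43 (2002).
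\bibitem{Go} Y. Gordon, \emph{Some inequalities for Gaussian processes and applications}, Israel J. Math. 50 (1985).
\bibitem{HL} G. Huang, S. Li, \emph{Low-rank matrix recovery via heavy-tailed quadratic sampling}, arXiv:2607.08671.
\bibitem{KKRT} M. Kabanava, R. Kueng, H. Rauhut, U. Terstiege, \emph{Stable low-rank matrix recovery via null space properties}, Inf. Inference 5 (2016).
\bibitem{KR} S. Karlin, Y. Rinott, \emph{Classes of orderings of measures and related correlation inequalities I}, J. Multivariate Anal. 10 (1980).
\bibitem{KKM} F. Krahmer, C. K\"ummerle, O. Melnyk, \emph{On the robustness of noise-blind low-rank recovery from rank-one measurements}, arXiv:2010.12402.
\bibitem{KRT} R. Kueng, H. Rauhut, U. Terstiege, \emph{Low rank matrix recovery from rank one measurements}, Appl. Comput. Harmon. Anal. 42 (2017).
\bibitem{MW} T. Misiakiewicz, G. G. Wen, \emph{The sharp SAT/UNSAT phase transition in random ellipsoid fitting}, arXiv:2608.10184.
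\bibitem{MS} A. Montanari, B. Saeed, \emph{Universality of empirical risk minimization}, arXiv:2202.08832.
\bibitem{OH} S. Oymak, B. Hassibi, \emph{New null space results and recovery thresholds for matrix rank minimization}, arXiv:1011.6326.
\bibitem{RT} H. Rauhut, U. Terstiege, \emph{Low-rank matrix recovery via rank one tight frame measurements}, arXiv:1612.03108.
\bibitem{RFP} B. Recht, M. Fazel, P. A. Parrilo, \emph{Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization}, SIAM Rev. 52 (2010).
\bibitem{St} M. Stojnic, \emph{Lifting $\ell_1$-optimization strong and sectional thresholds}, arXiv:1306.3770.
\bibitem{Su} E. Subag, \emph{The free energy of spherical pure $p$-spin models: computation from the TAP approach}, Probab. Theory Related Fields 186 (2023).
\bibitem{SX} M. Sun, Z. Xu, \emph{Optimal condition numbers in low-rank positive semidefinite matrix sensing}, arXiv:2608.22418.
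\bibitem{Ta} M. Talagrand, \emph{Transportation cost for Gaussian and other product measures}, Geom. Funct. Anal. 6 (1996).
\end{thebibliography}

\end{document}
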